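# The Lloyd-SBM loss selects the number of classes without a penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss behind the Lloyd-SBM algorithm of Cloez, Cotil, Menassol and Verzelen when the number of classes is not fixed. Unlike the $k$-means loss or the likelihood, it penalizes superfluous classes by itself. Consider a directed Stochastic Block Model (SBM) on $N$ nodes, with bounded weights of unknown distribution and degrees much larger than $\log N$. We prove that the true partition is the unique minimizer among all partitions, except the one into singletons, provided that colour refinement separates the classes and that an explicit imbalance index $\Lambda$ is at most $1$. This covers almost every model with classes of equal size. Neither condition can be removed; in particular, the number of classes is overestimated when $\Lambda>4.63$. Finally, once the loss of a partition with $K$ classes is multiplied by $2^K$, its minimizer is exactly the partition into roles given by colour refinement, whatever the imbalance, and it can be found in polynomial time.

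## 1 Introduction

The stochastic block model describes a network through a partition of its nodes into classes, the law of each edge being determined by the classes of its endpoints. In applications, the number of classes is rarely known. The usual measures of fit cannot select it, since the likelihood and the $k$-means loss can only improve when a class is split.

Consistent procedures therefore add a further ingredient, such as a penalty [13, 2], a sequence of calibrated tests [7], held-out data [4] or an eigenvalue count [6]. For Bernoulli edges, a penalty of order $K^3\log N$ suffices, with no upper bound on $K$, as soon as the degrees diverge [2]. For weighted graphs, sequential tests have been developed when the variance is a given function of the mean [8] and when the classes are balanced [9].

Cloez, Cotil, Menassol and Verzelen [5] recently proposed a model-free loss $\widehat L_N$, which compares the average weights between a node and each class with those of the other nodes of its class. For dense graphs with a known number of classes, they bound the error of its minimizer by $O(N^{-r})$ for every $r<1/3$, assuming that this minimizer itself has large and distinguishable classes. They do not provide a consistent choice of the number of classes, and suggest an ICL type criterion. A related loss, built on sums rather than averages, was introduced by Scholkemper and Schaub [11] to find the *roles* of the nodes. It decreases with the number of classes in their experiments, and their recovery theorem assumes that this number is correctly inferred.

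We ask whether $\widehat L_N$ needs any further ingredient. Splitting a class in half replaces one average by two noisier ones, so the loss tends to increase. On the other hand, the split can be chosen among exponentially many so as to fit the noise. Both effects have order $N^{-1/2}$ in a dense graph, and the answer depends on their constants. We show that it is governed, up to an absolute factor, by one explicit index of the class sizes and edge variances. When this index is at most $1$, minimizing $\widehat L_N$ recovers the number of classes and every label in a generic model. To our knowledge, no unpenalized in-sample loss was known to do so for a general weighted SBM. We make no assumption on the minimizer, and we also characterize when the estimator of [5] is consistent.

**Outline.** Section 2 presents the model and the results. Section 3 applies them to some standard models, and Section 4 discusses their limits. The proofs are given in Appendices A, B and C.

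## 2 Selecting the number of classes with the Lloyd-SBM loss

We recall the loss in Section 2.1 and describe the two obstacles to consistency in Section 2.2. The main theorem is stated in Section 2.3. Section 2.4 deals with a rescaled loss and its minimization.

### 2.1 The model and the loss

Write $[N]=\{1,\dots,N\}$. We identify a vector of labels $z$ with the partition of $[N]$ that it induces. Let $K(z)$ be the number of its nonempty classes $I_p$, and let $N_p=|I_p|$. Given a matrix $X\in[0,1]^{N\times N}$, set

$$
\widehat\mu_{iq}=\frac1{N_q}\sum_{j\in I_q}X_{ij},\qquad
\widehat\nu_{qi}=\frac1{N_q}\sum_{j\in I_q}X_{ji},\qquad
\widehat P_{pq}=\frac1{N_p}\sum_{i\in I_p}\widehat\mu_{iq}.
$$

The *profile* of node $i$ is $\widehat\pi_i(z)=(\widehat\mu_{iq},\widehat\nu_{qi})_q\in\mathbb R^{2K(z)}$. The loss of [5], with the $\ell^1$ distance used in its consistency theorem, is

$$
\widehat L_N(z)=\frac1N\sum_{i=1}^N\sum_{q=1}^{K(z)}\Big(\big|\widehat\mu_{iq}-\widehat P_{z_iq}\big|+\big|\widehat\nu_{qi}-\widehat P_{qz_i}\big|\Big).
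$$

It always vanishes on the partition into singletons. We denote by $\mathcal Z_N$ the set of **all other partitions** of $[N]$.

The true partition $z^\star$ has a fixed number $K^\star\ge1$ of classes $V_1,\dots,V_{K^\star}$, of sizes $n_1,\dots,n_{K^\star}$. The following assumption is in force throughout.

**Assumption 1.** We have $n_a/N\to\alpha_a>0$. The $X_{ij}\in[0,1]$ are independent, and identically distributed on each block $V_a\times V_b$, where

$$
\mathbb EX_{ij}=\rho P_{ab},\qquad \operatorname{Var}X_{ij}=\rho\,(\sigma_{ab}^2+o(1)).
$$

The numbers $P_{ab}$ and $\sigma_{ab}>0$ are fixed, and $\rho=\rho_N\in(0,1]$ satisfies $N\rho/\log N\to\infty$.

The dense setting of [5] corresponds to $\rho=1$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

### 2.2 Roles and imbalance

The first obstacle is that merging classes may leave the expected profiles constant on each merged class. This is detected by *colour refinement*. Let $\mathcal R_0$ be the partition of $[K^\star]$ with a single cell. Two elements $a,a'$ of a cell of $\mathcal R_t$ stay together in $\mathcal R_{t+1}$ if

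$$
\sum_{b\in B}\alpha_b(P_{ab}-P_{a'b})=\sum_{b\in B}\alpha_b(P_{ba}-P_{ba'})=0\qquad\text{for all }B\in\mathcal R_t .
$$

This sequence stabilizes at a partition $\mathcal R$, whose cells we call *roles*, following [11]. Let $z^\circ$ be the corresponding partition of the nodes. The model is *separated* if every role is a single class, that is, if $z^\circ=z^\star$. This is the case when the degrees $\sum_b\alpha_bP_{ab}$ are distinct, and hence for Lebesgue almost every $P$.

For the other models, we ask that the identities defining the roles hold at size $N$ up to an error smaller than the noise.

**Assumption 2.** For all $a,a'$ in the same role and every role $B$,

$$
\Big|\sum_{b\in B}n_b(P_{ab}-P_{a'b})\Big|+\Big|\sum_{b\in B}n_b(P_{ba}-P_{ba'})\Big|=o\big(\sqrt{N/\rho}\big).
$$

This is automatic in a separated model. It also holds whenever $n_a=\alpha_aN+o(\sqrt N)$ for all $a$.

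The second obstacle is imbalance. Averages over a small class are very noisy, and it may pay to split a large class in order to fit them. Define

$$
S_a=\frac1{\sqrt{\alpha_a}}\sum_b\alpha_b(\sigma_{ab}+\sigma_{ba}),\qquad
\Lambda=\max_{a,b}\ \frac{\alpha_a\max(\sigma_{ab},\sigma_{ba})}{\sqrt{\alpha_b}\;S_a}.
$$

Up to a common factor, $S_a$ is the part of $\widehat L_N(z^\star)$ due to averages *over* $V_a$, which a split of $V_a$ inflates. The numerator in $\Lambda$ is the part due to one coordinate of the profiles of the nodes *in* $V_a$, which a split may reduce.

### 2.3 Consistency of the unpenalized estimator

Let $G$ be a standard Gaussian variable, and set

$$
\theta=\mathbb E|G|=\sqrt{2/\pi},\qquad \theta'=\mathbb E\big||G|-\theta\big|\approx0.4826,\qquad
\lambda^\star=\frac{(2\sqrt2-1)\,\theta}{\theta-\theta'}<4.63 .
$$

**Theorem 2.1 (Selection without a penalty).** *Suppose that the model is separated.*

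*(i) If $\Lambda\le1$, then w.h.p. $z^\star$ is the unique minimizer of $\widehat L_N$ on $\mathcal Z_N$.*

*(ii) If $\Lambda>\lambda^\star$, then w.h.p. every minimizer of $\widehat L_N$ on $\mathcal Z_N$ has more than $K^\star$ classes.*

The proof is completed in Appendix C. Every partition with a small loss is close to a refinement of $z^\star$, and the main task is to compare all these refinements with $z^\star$ at once. In suitable units, we show that the freedom of choosing a split of $V_a$ into $k\geq 2$ parts gains at most $S_a\log k$, while the additional coordinates cost at least $S_a(\log k+1/200)$.

### 2.4 A rescaled loss and its minimization

Replacing the distance $\|\cdot\|_1$ on $\mathbb R^{2K}$ by $2^K\|\cdot\|_1$ does not change the iterations of Lloyd-SBM with $K$ classes. It does, however, remove the effect of imbalance. The resulting loss is minimized by Algorithm 1, whose inner loop is a variant of the approximate colour refinement of [11].

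> **Algorithm 1.** Refinement with a threshold selected by the loss
>
> 1. Start a list with the one-class partition.
> 2. For each $\tau=2^{-l}$ with $l$ an integer in $[0,\log_2N]$:
>    - Let $z$ be the one-class partition.
>    - Link $i$ and $j$ if $z_i=z_j$ and $\|\widehat\pi_i(z)-\widehat\pi_j(z)\|_1\le\tau$. Replace $z$ by the partition into connected components. Repeat until $z$ no longer changes.
>    - Add $z$ to the list if $z\in\mathcal Z_N$.
> 3. Return a partition of the list that minimizes $2^{K(z)}\widehat L_N(z)$.

This algorithm runs in polynomial time, and its only input is $X$.

**Theorem 2.2 (Exact recovery of the roles).** *Under Assumption 2, and for every value of $\Lambda$, w.h.p. $z^\circ$ is the unique minimizer of $z\mapsto2^{K(z)}\widehat L_N(z)$ on $\mathcal Z_N$, and Algorithm 1 returns it.*

The estimator of [5] minimizes $\widehat L_N$ over the partitions with at most $K^\star$ classes. The same arguments show that it is consistent exactly when the model is separated.

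**Corollary 2.3.** *Suppose that Assumption 2 holds. If the model is separated, then w.h.p. $z^\star$ is the unique minimizer of $\widehat L_N$ on $\{K(z)\le K^\star\}$. Otherwise, there is $\eta>0$ such that w.h.p. every minimizer of $\widehat L_N$, on this set or on $\mathcal Z_N$, differs from $z^\star$ on at least $\eta N$ nodes under any relabelling.*

Both results are proved in Appendix B.

**Remark 2.4.** The logarithm in Assumption 1 cannot be removed. With Bernoulli weights and $N\rho\le c\log N$ for a small $c>0$, there are w.h.p. two isolated nodes. Merging them and leaving every other node alone gives an element of $\mathcal Z_N$ with zero loss.

## 3 Application to some standard models

**Classes of comparable sizes.** If the $\alpha_a$ are equal, then $\Lambda<1$ whatever the variances. If $\sigma_{ab}=\sigma_{ba}$ for all $a,b$, then $\Lambda\le\frac12(\alpha_{\max}/\alpha_{\min})^{3/2}$, so that $\Lambda\le1$ as soon as $\alpha_{\max}\le1.58\,\alpha_{\min}$. The case $K^\star=1$ is included: in a directed Erdős–Rényi graph, the one-class partition has a smaller loss than every other element of $\mathcal Z_N$.

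**Constant variance.** Here $\Lambda=\alpha_{\max}^{3/2}/(2\alpha_{\min}^{1/2})$. With two separated classes, the unpenalized estimator is exact if the smaller class holds at least $16\%$ of the nodes. It overfits if this class holds at most $1\%$, although the model is then still recovered by Theorem 2.2.

**Circulant models.** The matrices $P_{sym}$ and $P_{asym}$ of [5] have constant row and column sums. Take their entries in $(0,1)$ and three classes of size $N/3+O(1)$. There is then a single role, and Corollary 2.3 shows that the minimizer of $\widehat L_N$ is inconsistent. It was observed in [5, Remark A.1] that the population loss may have spurious zeros. Here the empirical loss strictly prefers a wrong partition, so the conditions placed on the minimizer in [5, Theorem 2.2] fail. This concerns the global minimizer and does not contradict the good behaviour of the Lloyd-SBM iterations reported in [5].

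## 4 Discussion

Because it is built on averages, the Lloyd-SBM loss charges each additional class a price proportional to the noise level. This price adapts to the sparsity and to the law of the weights, neither of which has to be estimated.

The range $1<\Lambda\le\lambda^\star$ is not decided by Theorem 2.1, and the exact boundary need not depend on $\Lambda$ alone. As in [5], our results concern directed graphs with a fixed number of true classes. For Bernoulli graphs, penalized likelihood [2] estimates $K^\star$ at lower densities and without separation, but it requires the law of the edges and a penalty.

## A Preliminary estimates

Assumptions 1 and 2 hold in all the appendices. They are invariant under transposition of $X$, as is the loss. We therefore state estimates for the outgoing terms and also use them for the incoming ones. The letters $c,C$ denote positive constants that do not depend on $N$.

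Set $\varepsilon=\sqrt{\rho/N}$, so that $\varepsilon=o(\rho)$. Let $W=X-\mathbb EX$. Then $|W_{ij}|\le1$ and $\mathbb E|W_{ij}|^r\le C\rho$ for $r\ge1$. The *residuals* of $z$ are $r_{iq}=\widehat\mu_{iq}-\widehat P_{z_iq}$. For a nonempty set $T\subset[N]$, let $u_T=\mathbf 1_T/|T|$. We have

$$
\|u_T-u_{T'}\|_2^2=\frac{|T\triangle T'|}{|T||T'|},\qquad \|u_T-u_{T'}\|_1\le\frac{2|T\triangle T'|}{|T|}.\tag{1}
$$

For a nonempty $B\subset[K^\star]$, let $V_B=\bigcup_{b\in B}V_b$ and $\alpha_B=\sum_{b\in B}\alpha_b$. Define

$$
v_{aB}=\frac1{\alpha_B}\Big(\sum_{b\in B}\alpha_b\sigma_{ab}^2\Big)^{1/2},\qquad g_{iB}=\frac{(Wu_{V_B})_i}{\varepsilon\,v_{aB}}\quad(i\in V_a),
$$

and define $v'_{aB}$ in the same way with $\sigma_{ba}$. For a partition $\mathcal Q$ of $[K^\star]$, let

$$
S(\mathcal Q)=\sum_a\sum_{B\in\mathcal Q}\alpha_a(v_{aB}+v'_{aB}).
$$

When the cells of $\mathcal Q$ are singletons, this equals $S^\star:=\sum_aS_a$.

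**Lemma A.1.** *The following statements hold w.h.p., limits being in probability.*

*(a) For all $M\subset[N]$ and $x\in\mathbb R^N$, we have $\frac1N\sum_{i\in M}|(Wx)_i|\le C\varepsilon\sqrt{|M|}\,\|x\|_2$.*

*(b) We have $\max_{i,B}|(Wu_{V_B})_i|=o(\rho)$. In particular, the row and column sums of $X$ are at most $CN\rho$.*

*(c) The empirical law of $(g_{iB})_{i\in V_a}$ converges to that of $G$ in the Wasserstein distance $W_1$.*

*(d) Let $r^\circ_{iB}$, for $B\in\mathcal R$, be the residuals of $z^\circ$, and let $s_{iB}$ be their signs. Then $\widehat L_N(z^\circ)=(\theta S(\mathcal R)+o(1))\,\varepsilon$, and*

$$
\max_i|r^\circ_{iB}|=o(\rho),\qquad \sum_{i\in V_a}s_{iB}=o(N),\qquad \max_j\Big|\sum_is_{iB}W_{ij}\Big|=o(N\rho).
$$

*Proof.* We use [1, Corollary 3.12 and Remark 3.13]. If $A$ is a symmetric $n\times n$ matrix whose entries are centred, bounded by $1$ and independent up to symmetry, and if $v=\max_i\sum_j\mathbb EA_{ij}^2$, then $\mathbb P(\|A\|\ge C\sqrt v+t)\le ne^{-t^2/C}$ for a universal $C$. Applied to the symmetric dilation of $W$, this gives $\|W\|\le C\sqrt{N\rho}=CN\varepsilon$. Then (a) follows from the Cauchy–Schwarz inequality. Statement (b) follows from Bernstein's inequality and a union bound.

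The variables in (c) are i.i.d., have bounded second moments, and converge in law to $G$ by Lyapunov's theorem. Their empirical distribution function thus converges in $L^1(\mathbb P)$ at every point. Since $W_1$ is the integral of the absolute difference of the distribution functions, Chebyshev's inequality and dominated convergence give (c).

For $a$ in a role $A$ and $i\in V_a$, the difference $\widehat P_{AB}(z^\circ)-\mathbb E\widehat\mu_{iB}(z^\circ)$ has mean $o(\varepsilon)$ by Assumption 2, and variance $O(\rho/N^2)$. Hence $r^\circ_{iB}=\varepsilon v_{aB}(g_{iB}-\tau_{aB})$ with $\tau_{aB}\to0$. With (b) and (c), this proves all of (d) but the last estimate.

For that estimate, let $g^{j}_{iB}$ be obtained from $g_{iB}$ by setting $W_{ij}=0$. It is independent of $W_{ij}$ and lies within $C/\sqrt{N\rho}$ of $g_{iB}$. For fixed $\eta>0$, we therefore have w.h.p., for all $j$,

$$
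\Big|\sum_is_{iB}W_{ij}\Big|\le\Big|\sum_i\operatorname{sign}(g^j_{iB})W_{ij}\Big|+2\sum_i\mathbf 1_{\{|g^j_{iB}|\le\eta\}}|W_{ij}|.
$$

Both sums on the right have independent bounded terms and variance $O(N\rho)$. The first is centred, and the second has mean at most $C\eta N\rho$. By Bernstein's inequality, each deviates from its mean by more than $\eta N\rho$ with probability $o(1/N)$. A union bound over $j$ concludes, since $\eta$ is arbitrary. ∎

The next two lemmas control small classes. We say that a nonempty set $T$ *distinguishes* a pair of distinct nodes $\{i,i'\}$ if

$$
|(Xu_T)_i-(Xu_T)_{i'}|\ge c_1\max\big(1/|T|,\sqrt{\rho/|T|}\big).\tag{2}
$$

If $T$ is a class of $z$ and $z_i=z_{i'}$, the left side is at most $|r_{iT}|+|r_{i'T}|$.

**Lemma A.2.** *For $c_1>0$ small enough and $N$ large, (2) holds with probability at least $c_1\min(1,\rho|T|)$, for all $T$ and $i\ne i'$.*

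*Proof.* Let $Y=\sum_{j\in T}(X_{ij}-X_{i'j})$ and $\lambda=\rho|T|$. The variance $v$ of $Y$ lies in $[c\lambda,C\lambda]$, and $\mathbb E(Y-\mathbb EY)^4\le3v^2+v$. If $\lambda\ge1$, then $\mathbb EY^4\le C(\mathbb EY^2)^2$, and the Paley–Zygmund inequality gives $\mathbb P(|Y|\ge c\sqrt\lambda)\ge c$. If $\lambda<1$, then $\mathbb E|Y|$ and $\mathbb EY^4$ are at most $C\lambda$. For $t$ small enough, the inequality

$$
c\lambda\le\mathbb EY^2\le t\,\mathbb E|Y|+\big(\mathbb EY^4\;\mathbb P(|Y|\ge t)\big)^{1/2}
$$

then gives $\mathbb P(|Y|\ge t)\ge c\lambda$. ∎

Let $\omega(z)=\sum_q\min(1,\rho N_q)$. Fix a family $\mathcal M$ of at least $N/3$ disjoint pairs, each contained in a true class.

**Lemma A.3.** *Given $c_0\in(0,1]$, there are $l_0,c,\eta>0$ such that the following statements hold w.h.p.*

*(a) Every $z\in\mathcal Z_N$ with $\omega(z)\ge l_0$ satisfies $\widehat L_N(z)\ge c\min(\omega(z)\varepsilon,\rho)$.*

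*(b) Every set $T$ with $c_0/\rho\le|T|\le\eta N$ distinguishes at least $cN$ pairs of $\mathcal M$.*

*(c) Consider any family of disjoint sets of size less than $c_0/\rho$, whose union $U$ satisfies $1\le|U|\le N/6$. Then (2) holds for at least $cN\rho|U|$ choices of a set of the family and a pair of $\mathcal M$ disjoint from $U$.*

*Proof.* For disjoint pairs and disjoint sets, the events (2) are independent. If the expected number that occur is at least $x$, Chernoff's bound shows that at least $x/2$ occur, except with probability $e^{-x/8}$.

(a) The classes of $z$ contain at least $(N-K(z))/2$ disjoint pairs. Suppose first that $K(z)\le3N/4$ and $l\le\omega(z)<l+1$. Except with probability $e^{-cNl}$, at least $cNl$ of the events (2) occur for these pairs and the classes of $z$. Each contributes at least $c_1\varepsilon$ to $N\widehat L_N(z)$.

Such a partition has at most $l$ classes of size at least $1/\rho$, and its other classes cover fewer than $(l+1)/\rho$ nodes. There are thus at most $(l+1)^NN^{(l+1)/\rho}$ of them. Since $\rho^{-1}\log N=o(N)$, the union bound over $l\ge l_0$ tends to $0$ for $l_0$ large enough.

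Suppose now that $K(z)=N-m$ with $1\le m<N/4$. There are at most $N^{2m}$ such partitions, and each has at least $N/2$ singletons and $m/2$ disjoint pairs inside its classes. Except with probability $e^{-cmN\rho}$, at least $cmN\rho$ of the corresponding events occur, each contributing $c_1$. Hence $\widehat L_N(z)\ge c\rho$, and the union bound over $m$ again tends to $0$.

(b) A given $T$ fails with probability at most $e^{-cN}$. For $\eta$ small, there are at most $e^{cN/2}$ sets to consider.

(c) At least $N/6$ pairs of $\mathcal M$ avoid $U$, so a given family fails with probability at most $e^{-cN\rho|U|}$. There are at most $N^{2m}$ families with $|U|=m$. ∎

## B Proof of Theorem 2.2 and Corollary 2.3

The proofs use countably many events that hold w.h.p. By a diagonal argument, there are events $\Omega_N$, with $\mathbb P(\Omega_N)\to1$, that are contained in each of them for $N$ large. To prove that a property holds w.h.p., it suffices to derive a contradiction from an infinite sequence of outcomes in $\Omega_N$ on which it fails. We argue deterministically along such a sequence, and extract subsequences freely.

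A *competitor* is a sequence of partitions $z\in\mathcal Z_N$ with $\widehat L_N(z)=O(\varepsilon)$.

**Proposition B.1.** *Along a subsequence, a competitor has a fixed number of "main" classes, whose sizes divided by $N$ have positive limits, and its other classes cover $o(N)$ nodes. Up to $o(N)$ nodes, each main class is contained in a single role.*

*Proof.* By Lemma A.3(a), $\omega(z)$ is bounded. The classes of size less than $1/\rho$ thus cover $O(1/\rho)=o(N)$ nodes, and the others are bounded in number. For the latter, we may assume that $|I_p\cap V_a|/N\to\beta_{pa}$. The main classes are those with $\sum_a\beta_{pa}>0$. Note that $\sum_p\beta_{pa}=\alpha_a$.

For a main class $q$, let $\bar\mu_{aq}=\rho\sum_b|I_q\cap V_b|P_{ab}/N_q$. Then $\widehat\mu_{iq}=\bar\mu_{aq}+(Wu_{I_q})_i$ for $i\in V_a$. By Lemma A.1(a), $\frac1N\sum_i|\bar\mu_{z^\star_iq}-\widehat P_{z_iq}|=O(\varepsilon)$, so that

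$$
\widehat P_{pq}=\bar\mu_{aq}+O(\varepsilon)\qquad\text{whenever }\beta_{pa}>0.\tag{3}
$$

If $\beta_{pa}$ and $\beta_{pa'}$ are positive, dividing by $\rho$ gives, for every main class $q$,

$$
\sum_b\beta_{qb}(P_{ab}-P_{a'b})=\sum_b\beta_{qb}(P_{ba}-P_{ba'})=0.\tag{4}
$$

We conclude by an induction familiar from the theory of fractional isomorphism [10]. Suppose that the support of each vector $(\beta_{qb})_b$ lies in one cell of $\mathcal R_t$, as is the case for $t=0$. Summing (4) over the classes supported in a cell $B$ gives the identities that define $\mathcal R_{t+1}$. Hence $a$ and $a'$ lie in the same cell of $\mathcal R_{t+1}$. ∎

Let $k_A\ge1$ be the number of main classes in the role $A$, and let $k=\max_Ak_A$. Then

$$
K(z)\ge|\mathcal R|+k-1.\tag{5}
$$

**Proposition B.2.** *If $k=1$ and $z\ne z^\circ$, then $\widehat L_N(z)>\widehat L_N(z^\circ)$ for $N$ large.*

*Proof.* *Step 1: every class is a main class.* The partitions $z$ and $z^\circ$ agree outside $o(N)$ nodes. By Lemma A.1(b), we have $0\le\widehat P_{pT}\le C_0\rho$ for every main class $p$ and every class $T$, where $C_0$ depends only on the model. We apply Lemma A.3 with $c_0=\min(1,c_1/(2C_0))$. Suppose that the union $U$ of the other classes is nonempty.

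Assume that one of these classes $T$ has size at least $c_0/\rho$. All but $o(N)$ pairs of $\mathcal M$ lie within a class of $z$, so Lemma A.3(b) gives $\widehat L_N(z)\ge c\sqrt{\rho/|T|}$. This is impossible for a competitor, since $|T|=o(N)$.

Otherwise, Lemma A.3(c) applies. Each of the choices it provides satisfies

$$
|r_{iT}|+|r_{i'T}|\ge\frac{c_1}{|T|}-C_0\rho\ge\frac{c_1}{2|T|}\ge\frac{c_1}{2|U|}.
$$

Hence $\widehat L_N(z)\ge c\rho$, which is also impossible.

*Step 2: misplaced nodes increase the loss.* We can now label the classes of $z$ by the roles. Let $M=\{i:z_i\ne z_i^\circ\}$ and $m=|M|$, so that $1\le m=o(N)$. Fix a role $B$, and drop it from the notation for residuals and signs. Let $J$ be the operator that averages a vector over the classes of $z$, and set

$$
\delta=u_{I_B}-u_{V_B},\qquad y_i=\widehat P_{z^\circ_iB}(z^\circ)-\widehat P_{z_iB}(z^\circ).
$$

The vector $y$ is supported on $M$. Since $\widehat\mu_{iB}(z)=\widehat P_{z_iB}(z^\circ)+y_i+r_i^\circ+(X\delta)_i$, we have

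$$
r=r^\circ+y+W\delta+h,\qquad\text{where}\quad h=(\mathbb EX)\delta-J(y+r^\circ+X\delta).
$$

The vector $h$ is constant on each set $V_a\setminus M$. Moreover, $\|h\|_\infty\le C\rho m/N$. Indeed, $\|\delta\|_1\le Cm/N$ by (1), $\|y\|_1+\|X\delta\|_1\le C\rho m$ by Lemma A.1(b), and $r^\circ$ has entries $o(\rho)$ and sums to zero on each class of $z^\circ$.

We use the triangle inequality on $M$, and the inequality $|r_i|\ge s_ir_i$ outside $M$. This gives

$$
\|r\|_1-\|r^\circ\|_1\ge\|y\|_1-\sum_{i\in M}\big(2|r_i^\circ|+2|(W\delta)_i|+|h_i|\big)-|s^\top W\delta|-\Big|\sum_{i\notin M}s_ih_i\Big|.
$$

Each subtracted term is $o(\rho m)$. For the first, Lemma A.1(a) and (1) give $\sum_{i\in M}|(W\delta)_i|\le Cm\varepsilon$, and the entries of $r^\circ$ and $h$ are $o(\rho)$. For the second, $|s^\top W\delta|\le\|W^\top s\|_\infty\|\delta\|_1$, and Lemma A.1(d) applies. For the third, $\sum_{i\in V_a\setminus M}s_i=o(N)$ for each $a$.

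We now sum over $B$ and over both directions. Distinct roles have distinct limiting profiles, since a cell of $\mathcal R_t$ that separates them is a union of roles. The terms $\|y\|_1$ therefore add up to at least $c\rho m$. Thus $N(\widehat L_N(z)-\widehat L_N(z^\circ))\ge(c-o(1))\rho m>0$. ∎

To treat the case $k\ge2$, let $D_k=\inf_{\zeta\in\mathbb R^k}\mathbb E\min_l|G-\zeta_l|$.

**Lemma B.3.** *Let $\mathcal Q$ be a partition of $[K^\star]$. Suppose that each main class of a competitor lies, up to $o(N)$ nodes, in some $V_B$ with $B\in\mathcal Q$, with at most $k$ main classes for each $B$. Then*

$$
\widehat L_N(z)\ge(D_kS(\mathcal Q)-o(1))\,\varepsilon.
$$

*Moreover, $D_1=\theta$, and $2^{k-1}D_k>\theta$ for $k\ge2$.*

*Proof.* Let $T$ be the union of the main classes attached to $B$. Summing over these classes, we have for $i\in V_a$

$$
\sum_q|r_{iq}|\ge\Big|\sum_q\frac{N_q}{|T|}r_{iq}\Big|=|(Wu_T)_i-x_{a,z_i}|,
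$$

where $x_{a,z_i}$ depends on $i$ only through $a$ and $z_i$. By Lemma A.1(a) and (1), replacing $u_T$ with $u_{V_B}$ changes the average over $i$ by $o(\varepsilon)$.

After removing $o(N)$ nodes from $V_a$, the label $z_i$ takes at most $k$ values. By Lemma A.1(a), this removal preserves the convergence in Lemma A.1(c). The functions $x\mapsto\min_l|x-\zeta_l|$ are $1$-Lipschitz, so the remaining nodes contribute at least $(\alpha_av_{aB}D_k-o(1))\varepsilon$ to the loss. Summing over $a$, $B$ and both directions proves the first claim.

The set $\{x:\min_l|x-\zeta_l|\le t\}$ has length at most $2kt$, so its Gaussian measure is at most $\mathbb P(|G|\le kt)$. Integration over $t$ gives $D_k\ge\theta/k$, which settles the cases $k=1$ and $k\ge3$. For $k=2$, the infimum is attained, since sending a centre to infinity leaves a value at least $\theta$. For fixed centres, the two intervals overlap when $t$ is large, and the bound is then strict. Hence $D_2>\theta/2$. ∎

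**Proof of Theorem 2.2.** Suppose that $z\ne z^\circ$ and $2^{K(z)}\widehat L_N(z)\le2^{|\mathcal R|}\widehat L_N(z^\circ)$. By Lemma A.1(d), $z$ is a competitor, and (5) gives $2^{k-1}\widehat L_N(z)\le\widehat L_N(z^\circ)$. This contradicts Proposition B.2 if $k=1$, and Lemma B.3 with $\mathcal Q=\mathcal R$ if $k\ge2$.

It remains to show that $z^\circ$ is in the list built by Algorithm 1. Let $z^{(t)}$ be the partition of the nodes induced by $\mathcal R_t$, and take two nodes in one of its classes. By Lemma A.1(b), their profiles for $z^{(t)}$ are at distance $o(\rho)$ if they share a class of $z^{(t+1)}$, and at distance more than $2c\rho$ otherwise, for some $c\in(0,1/2)$. Any threshold in $[c\rho,2c\rho]$ thus produces the sequence $z^{(t)}$, which ends at $z^\circ$. The algorithm tries such a threshold, since $N\rho\to\infty$. ∎

**Proof of Corollary 2.3.** In a separated model, a competitor with at most $K^\star$ classes has $k=1$ by (5), and Proposition B.2 applies.

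If the model is not separated, the inequality $v_{aB}\le\sum_{b\in B}(\alpha_b/\alpha_B)v_{a\{b\}}$ gives $S(\mathcal R)<S^\star$. A minimizer has loss at most $\widehat L_N(z^\circ)=(\theta S(\mathcal R)+o(1))\varepsilon$. If no suitable $\eta$ existed, some sequence of minimizers would agree with $z^\star$ outside $o(N)$ nodes. By Lemma B.3, its loss would be at least $(\theta S^\star-o(1))\varepsilon$, a contradiction. ∎

## C Proof of Theorem 2.1

The model is now separated, so that $\widehat L_N(z^\star)=(\theta S^\star+o(1))\varepsilon$.

### C.1 An inequality for one Gaussian profile

Define

$$
\psi_1(x)=\theta|x|,\qquad \psi_k(x)=\frac{x^2}3+\frac k3\log\frac{9k}4\quad(k\ge2).
$$

These functions satisfy

$$
\mathbb E\psi_1(G)=\theta^2,\qquad \mathbb E\psi_k(G)\ge\theta^2+\log k+\frac1{200}\quad(k\ge2).\tag{6}
$$

Indeed, for $k=2$ we have $\frac13+\frac23\log\frac92>1.336$ and $\frac2\pi+\log2<1.330$. For $k\ge3$ we have $\mathbb E\psi_k(G)\ge\frac13+\log\frac94+\log k>1+\log k$.

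The next lemma is in the spirit of rate–distortion theory. The case $k=1$ is a dual bound for the Gaussian source with absolute error, which was studied in [12]. The case $k\ge2$ adapts Shannon's lower bound.

**Lemma C.1.** *Let $t_1,\dots,t_k>0$ sum to $1$. Let $\xi_q\sim\mathcal N(0,1/t_q)$ be independent, and let $g=\sum_qt_q\xi_q$. Then, for all $\zeta\in\mathbb R^k$,*

$$
\mathbb E\exp\big(\psi_k(g)-\theta\|\xi-\zeta\|_1\big)\le1 .
$$

*Proof.* Let $k=1$, and set $f(x)=(2\pi)^{-1/2}e^{\theta|x|-x^2/2}$. We must show that $w(y)=\int e^{-\theta|x-y|}f(x)\,dx-1$ is nonpositive. This function is even and of class $C^2$, with $w(0)=w'(0)=0$. Since $\theta=2f(0)$, it satisfies

$$
w''=\theta^2w-2\theta\,(f-f(0)).
$$

On $[0,2\theta]$ we have $f\ge f(0)$, and hence

$$
w(y)=-2\int_0^y\sinh(\theta(y-x))\,(f(x)-f(0))\,dx\le0.
$$

Beyond $2\theta$ we have $f<f(0)$, so a positive maximum would satisfy $w''>0$, which is absurd. As $w$ tends to $-1$ at infinity, we obtain $w\le0$.

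Let now $k\ge2$. Since $g^2\le\sum_qt_q\xi_q^2$, writing out the density of $\xi$ gives

$$
\mathbb E\exp\Big(\frac{g^2}2-\frac{3\theta}2\|\xi-\zeta\|_1\Big)\le\prod_q\Big(\sqrt{\frac{t_q}{2\pi}}\,\frac4{3\theta}\Big)=\prod_q\frac{2\sqrt{t_q}}3\le\Big(\frac{9k}4\Big)^{-k/2}.
$$

We conclude by Jensen's inequality for $x\mapsto x^{2/3}$. ∎

### C.2 A lower bound for all refinements

Fix $\gamma>0$ and integers $k_a\ge1$, not all equal to $1$. Reserve $k_a$ labels for each class $V_a$. Let $\mathcal F$ be the set of label vectors that split each $V_a$ into $k_a$ classes with these labels, all of size at least $\gamma N$. Fix two real matrices $\zeta,\zeta'$ indexed by the labels, and set

$$
F_z(W)=\frac1N\sum_{i,q}\Big(\big|\varepsilon^{-1}(Wu_{I_q})_i-\zeta_{z_iq}\big|+\big|\varepsilon^{-1}(W^\top u_{I_q})_i-\zeta'_{z_iq}\big|\Big).
$$

**Proposition C.2.** *Let $\kappa=\min_aS_a/200$. If $\Lambda\le1$, then w.h.p. $\min_{z\in\mathcal F}F_z(W)\ge\theta S^\star+\kappa$.*

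*Proof.* In Steps 1 to 3, we replace $W$ by a matrix $W'$ of independent centred Gaussian entries with the same variances.

*Step 1: independent channels.* A *channel* $e$ consists of an ordered pair $(a,b)$ and a direction. Let $Z$ be the standardized $V_a\times V_b$ block of $W'$ if the direction is outgoing, and of its transpose otherwise. Accordingly, let $v_e=\sigma_{ab}/\sqrt{\alpha_b}$ or $v_e=\sigma_{ba}/\sqrt{\alpha_b}$.

Fix $z\in\mathcal F$. For $i\in V_a$ and $I_q\subset V_b$, let $\xi_{iq}=\sqrt{n_b}\,(Zu_{I_q})_i$ and $t_q=N_q/n_b$. The vectors $\xi_i$ are independent and distributed as in Lemma C.1. The standard Gaussian variables $g_i=\sum_qt_q\xi_{iq}$ do not depend on $z$. Define

$$
\ell_e=\sum_{I_p\subset V_a}\ \min_{x\in\mathbb R^{k_b}}\sum_{i\in I_p}\|\xi_i-x\|_1,\qquad
Y_e=\min_{x\in\mathbb R}\sum_{i\in V_a}\psi_{k_b}(g_i-x)-\theta\ell_e .
$$

We have $F_z(W')\ge(1-o(1))N^{-1}\sum_ev_e\ell_e$. By the law of large numbers, the first term of $Y_e$ is $n_a\mathbb E\psi_{k_b}(G)+o(N)$. Hence, uniformly in $z$,

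$$
\frac\theta N\sum_ev_e\ell_e\ge\sum_bS_b\,\mathbb E\psi_{k_b}(G)-\frac1N\sum_ev_eY_e^+-o(1).\tag{7}
$$

We claim that $\mathbb E\exp(Y_e)\le N^C$ for each $z$. Take $x=0$ in the first term of $Y_e$. Each coordinate of a minimizer in $\ell_e$ can be chosen to be a median, and so equal to one of the $\xi_{jq}$. There are at most $N^{k_ak_b}$ ways of choosing these indices $j$. For each choice, condition on the selected rows. Every other row contributes a factor at most $1$ by Lemma C.1. Every selected row contributes at most $\mathbb E\exp\psi_{k_b}(G)<\infty$. The claim follows.

Moreover, for fixed $z$, the $Y_e$ are independent. Only the outgoing channel $(a,b)$ and the incoming channel $(b,a)$ use the same block $Z$. Let $J_a$ be the averaging operator over the classes of $z$ in $V_a$, and let $\bar J_a$ be the averaging operator over all of $V_a$. By translation invariance of the minima, the two variables are respectively functions of

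$$
\big((I-J_a)ZJ_b,\ (I-\bar J_a)Z\bar J_b\big)\qquad\text{and}\qquad\big(J_aZ(I-J_b),\ \bar J_aZ(I-\bar J_b)\big).
$$

These jointly Gaussian arrays are uncorrelated, because $(I-J)J=(I-J)\bar J=(I-\bar J)\bar J=0$.

*Step 2: the gain from choosing $z$.* Let $H\subset[K^\star]$. The channels with both indices in $H$ depend on $z$ only through its restriction to $V_H$, which takes at most $\prod_{a\in H}k_a^{n_a}$ values. By Step 1, $\mathbb E\exp(\sum_eY_e^+)\le N^C$. Markov's inequality and a union bound thus show that w.h.p., for all $H$ and all $z\in\mathcal F$,

$$
\sum_{e:\ a,b\in H}Y_e^+\le\sum_{a\in H}n_a\log k_a+\sqrt N .
$$

Let $\bar v_a$ be the largest $v_e$ among the channels that have $a$ as one of their indices. A channel with $v_e>t$ has both indices in $H_t=\{a:\bar v_a>t\}$. Integrating the last inequality for $H_t$ over $0\le t\le\max_ev_e$ gives

$$
\frac1N\sum_ev_eY_e^+\le\sum_a\alpha_a\bar v_a\log k_a+o(1).\tag{8}
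$$

*Step 3: use of $\Lambda\le1$.* Let $\sigma\in\{\sigma_{ab},\sigma_{ba}\}$. We have $\sigma\alpha_a/\sqrt{\alpha_b}\le S_a$ because $\Lambda\le1$, and $\sigma\alpha_b/\sqrt{\alpha_a}\le S_a$ by definition of $S_a$. It follows that

$$
\sigma\sqrt{\alpha_a}=\Big(\frac{\sigma\alpha_a}{\sqrt{\alpha_b}}\Big)^{2/3}\Big(\frac{\sigma\alpha_b}{\sqrt{\alpha_a}}\Big)^{1/3}\le S_a .
$$

The first and last of these bounds show that $\alpha_a\bar v_a\le S_a$. By (6), (7) and (8),

$$
\frac\theta N\sum_ev_e\ell_e\ge\sum_aS_a\big(\mathbb E\psi_{k_a}(G)-\log k_a\big)-o(1)\ge\theta^2S^\star+\kappa-o(1).
$$

Thus $\min_{z}F_z(W')\ge\theta S^\star+\kappa/\theta-o(1)$ w.h.p.

*Step 4: general weights.* We apply Lindeberg's method to a smoothed minimum, as in [3]. For $\eta>0$, let $\widetilde F_z$ be obtained from $F_z$ by replacing $|x|$ with $\sqrt{x^2+\eta^2}$, and let

$$
\Phi=-\frac\eta N\log\sum_{z\in\mathcal F}\exp\big(-N\widetilde F_z/\eta\big).
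$$

Since $|\mathcal F|\le e^{CN}$, we have $|\Phi-\min_zF_z|\le C\eta$. A given entry of the matrix appears in two terms of $N\widetilde F_z$, with coefficients at most $(\gamma\sqrt{N\rho})^{-1}$. For fixed $\eta$ and $r=1,2,3$, the $r$-th derivative of $\Phi$ in this entry is therefore $O(N^{-1}(N\rho)^{-r/2})$, uniformly in the matrix.

Let $\chi$ be a function with three bounded derivatives, and replace the entries of $W$ by those of $W'$ one at a time. The first two moments agree, and the third absolute moments are $O(\rho)$. Taylor's formula gives

$$
|\mathbb E\chi(\Phi(W))-\mathbb E\chi(\Phi(W'))|=O\big(N^2\rho\cdot N^{-1}(N\rho)^{-3/2}\big)=O\big((N\rho)^{-1/2}\big).
$$

Since $\kappa/\theta>\kappa$, we conclude by taking $\eta$ small and $\chi$ a smooth step located strictly between $\theta S^\star+\kappa$ and $\theta S^\star+\kappa/\theta$. ∎

### C.3 Proof of (i)

We include in $\Omega_N$ the events of Proposition C.2 for all $(k_a)$ and all rational $\gamma,\zeta,\zeta'$. Suppose that $z\ne z^\star$ and $\widehat L_N(z)\le\widehat L_N(z^\star)$. Then $z$ is a competitor. By Proposition B.2, its numbers $k_a$ of main classes are not all equal to $1$. Relabelling $o(N)$ nodes therefore turns $z$ into some $z'\in\mathcal F$, for a rational $\gamma>0$.

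If $i\in V_a$ and $z_i=z_i'=p$, then for every main class $q$ of $z$,

$$
\varepsilon^{-1}r_{iq}=\varepsilon^{-1}(Wu_{I_q})_i-\varepsilon^{-1}(\widehat P_{pq}-\bar\mu_{aq}).
$$

The last term is bounded by (3), so we may assume that it converges. Choose a rational $\zeta_{pq}$ within $\eta$ of the limit of $\varepsilon^{-1}(\widehat P_{pq}-\bar\mu_{aq})$, and choose $\zeta'$ in the same way for the incoming terms. By Lemma A.1(a) and (1), replacing the classes of $z$ by those of $z'$, and adding the terms of the relabelled nodes, changes the average of these quantities by $o(1)$. Hence

$$
\varepsilon^{-1}\widehat L_N(z)\ge F_{z'}(W)-2\eta\sum_ak_a-o(1)\ge\theta S^\star+\kappa-2\eta\sum_ak_a-o(1).
$$

For $\eta$ small, this contradicts $\widehat L_N(z)\le(\theta S^\star+o(1))\varepsilon$. ∎

### C.4 Proof of (ii)

After transposing $X$ if necessary, choose $a,b$ with $\alpha_a\sigma_{ab}/\sqrt{\alpha_b}=\Lambda S_a$. We have $a\ne b$, since the ratio defining $\Lambda$ is at most $1/2$ for $a=b$. Let $z$ be obtained from $z^\star$ by splitting $V_a$ into $I_+=\{i\in V_a:g_{i\{b\}}>0\}$ and its complement $I_-$. Both parts have size $n_a/2+o(N)$.

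As $z$ refines $z^\star$, its residuals depend only on $W$. Each term of the loss is a mean absolute deviation, which is continuous for $W_1$. There are three kinds of terms.

1. *The outgoing averages from $I_\pm$ to $V_b$.* By Lemma A.1(c), the empirical law of $g_{i\{b\}}$ on $I_\pm$ converges to that of $\pm|G|$. The contribution of these terms to $\widehat L_N/\varepsilon$ drops from $\theta\Lambda S_a$ to $\theta'\Lambda S_a$.

2. *The terms that use a block other than $V_a\times V_b$.* Such a block is independent of the split, so the proof of Lemma A.1(c) applies conditionally on the split. Averages over an unsplit class keep their limiting contribution. Each average over $V_a$ is replaced by two averages, whose standard deviations are $\sqrt2+o(1)$ times larger. Its contribution is multiplied by $2\sqrt2$.

3. *The incoming averages over $I_\pm$ at the nodes $j\in V_b$.* Let $U_j=\sum_{i\in V_a}\mathbf 1_{\{i\in I_+\}}W_{ij}$. Its terms are independent, because membership of $I_+$ depends only on row $i$. For $j\ne j'$, the probability that $i\in I_+$ given $W_{ij}$ and $W_{ij'}$ is $1/2+o(1)$, uniformly. Hence $\operatorname{Var}U_j\sim n_a\rho\sigma_{ab}^2/2$ and $\operatorname{Cov}(U_j,U_{j'})=o(N\rho)$. By Lyapunov's theorem, the standardized pair converges to two independent standard Gaussians. The $U_j$ are exchangeable, so a second moment bound shows that their standardized empirical law converges in $W_1$ to that of $G$, as in Lemma A.1(c). The same holds for $I_-$. This contribution is thus also multiplied by $2\sqrt2$.

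The averages over $V_a$ contribute $\theta S_a$ to the limit of $\widehat L_N(z^\star)/\varepsilon$. Therefore, in probability,

$$
\varepsilon^{-1}\widehat L_N(z)\longrightarrow\theta S^\star+(2\sqrt2-1)\theta S_a-(\theta-\theta')\Lambda S_a=\theta S^\star-(\theta-\theta')(\Lambda-\lambda^\star)S_a .
$$

If $\Lambda>\lambda^\star$, then w.h.p. every minimizer has a strictly smaller loss than $z^\star$. Any sequence of such minimizers is a competitor, and Proposition B.2 forces $k\ge2$. By (5), it has at least $K^\star+1$ classes. ∎
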